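# Kantorovich–Rubinstein duality for martingales without the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciosmak proved that one potential suffices in the dual problem of martingale optimal transport if the cost satisfies the martingale triangle inequality. We obtain a duality theorem without this assumption. For any two measures in convex order on a convex body, the supremum over single potentials equals the infimum of the expected cost over martingales that join the measures in an unrestricted finite number of steps. This holds for $C^2$ costs, for non-decreasing functions of the Euclidean distance and for powers of norms. Among costs that are asymptotically homogeneous at the diagonal, we determine exactly those for which it holds.

We also show that the martingale triangle inequality is necessary for one step to suffice, and that it holds for no non-trivial differentiable cost. For power costs we compare martingale transport, with best constants, to variational problems for uniformly smooth and uniformly convex functions.

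## 1. Introduction

The purpose of this article is to extend the martingale Kantorovich–Rubinstein duality of Ciosmak [6, Theorem 5.3] to costs that violate the martingale triangle inequality. The dual problem remains the one considered in [6], and we identify the transport problem to which it corresponds.

Throughout, $K\subset\mathbb R^n$ is a convex body. A *cost* is a continuous function $c\colon K\times K\to\mathbb R$ that vanishes on the diagonal. We write $\mu\preceq\nu$ for probability measures on $K$ in convex order.

### 1.1. Martingale optimal transport

By Strassen's theorem [20], $\mu\preceq\nu$ if and only if there is a martingale $(X_0,X_1)$ with marginals $\mu,\nu$. Let $T(\mu,\nu)$ be the minimum of $\mathbb Ec(X_0,X_1)$ over such martingales. Convex duality, cf. [2], [6], expresses $T(\mu,\nu)$ as the supremum of $\int u\,d\mu-\int v\,d\nu$ over continuous $u,v$ satisfying
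$$u(x)\le\sum_i\lambda_i\big(v(x_i)+c(x,x_i)\big)$$
for all convex combinations $x=\sum_i\lambda_ix_i$ in $K$. Let $D(\mu,\nu)$ be the same supremum under the additional constraint $u=v$. The functions admissible for $D$ will be called potentials.

The *martingale triangle inequality* says that $-c(x,\cdot)$ is a potential for each $x\in K$. The theorem of Ciosmak states that it implies $D=T$. For the Euclidean distance, the reduction to one function appears earlier in work of Ghoussoub, Kim and Lim [9]. A different restriction of the dual problem, to convex functions, has been characterised by Pramenković [17].

### 1.2. Kantorovich–Rubinstein duality

Our main result, Theorem 5.1, is the formula
$$D(\mu,\nu)=\inf\Big\{\mathbb E\sum_{k=1}^Nc(X_{k-1},X_k)\ \Big|\ N\ge1,\ (X_k)_{k=0}^N\text{ a martingale},\ X_0\sim\mu,\ X_N\sim\nu\Big\},\tag{1.1}$$
with no assumption on the pair $\mu\preceq\nu$. We prove it for three classes of costs.

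The first consists of the costs that satisfy the martingale triangle inequality. Here $N=1$ suffices, and we recover the theorem of [6]. The second consists of the non-decreasing functions of $|y-x|$. The third consists of the costs that behave near the diagonal like $h_x(y-x)$, where $h_x$ is homogeneous of degree $p\in(0,2]$, positive if $p<2$, and convex if $p=1$; see Definition 4.1. Away from the diagonal such a cost is an arbitrary continuous function.

The convexity assumption is also necessary. For instance, (1.1) fails in the plane for the Lipschitz cost $h(y-x)$ with
$$h(z)=\min\{|z_1|+2|z_2|,\,2|z_1|+|z_2|\}.$$
For $1<p<2$ we show that the value (1.1) is attained by a purely discontinuous martingale; see Theorem 5.3.

The classical counterpart of (1.1) is the duality for the transshipment problem, in which the cost is replaced by its infimum over finite chains [18, Chapter 4]. Bowles and Ghoussoub [3] iterate general transport functionals and associate to them idempotent operators and envelopes. The point of (1.1) is that no envelope is needed. Martingale transport with a fixed number of steps or a fixed time horizon, as in [14] and [10], leads instead to dual variables that depend on time.

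### 1.3. General description of the method

We first prove, for an arbitrary cost, a version of (1.1) in which the terminal law is only approximated. This step uses the value function of a gambling problem, in the manner of Dubins and Savage [7] and of Burkholder [5].

The main task is to reach $\nu$ exactly. Continuity of $c$ gives no control over a perturbation of an unbounded number of steps. Moreover, for $n\ge2$ even one-step martingale transport is unstable under changes of the marginals [4]. We reduce to a Dirac initial law by a Choquet-type representation, following the viewpoint of [6]. We then solve the approximate problem for a slightly contracted target and repair the terminal law by one cheap step. Finally, we extend the resulting potentials from the convex hull of the support of the target to $K$. The assumptions on $c$ enter only in this extension.

### 1.4. Martingale triangle inequality

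Theorem 6.1 is a converse to the theorem of [6]: if $D=T$ for all pairs, then $c$ satisfies the martingale triangle inequality. Theorem 6.2 shows that a differentiable cost satisfies it only if all martingale couplings of a given pair have the same cost. Thus several steps are needed in (1.1) for every non-trivial differentiable cost.

### 1.5. Uniformly convex and uniformly smooth functions

For power costs the potentials are, up to sign, uniformly smooth or uniformly convex functions. Theorem 7.1 specialises (1.1) to these classes and gives the best constant in the comparison of $T$ with $D$. This constant is known from other problems, through the work of Pinelis [15], [16] for $p\le2$ and of Frank and Seiringer [8] for $p\ge2$.

On the line we deduce an explicit expression that determines the optimal cost for $|y-x|^p$, $1<p<2$, within a factor of four; see Corollary 7.2. Upper bounds for this cost in terms of Wasserstein distances are due to Jourdain and Margheriti [12], [13].

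### 1.6. Further research

We do not address attainment of the supremum in (1.1), nor unbounded domains. Our characterisation of the costs for which (1.1) holds is confined to those of Definition 4.1. It would be of interest to have one for all continuous costs.

### Outline of the article

Section 2 contains the approximate duality, and Section 3 the reduction to Dirac measures. Section 4 deals with extension of potentials. The main theorem is proved in Section 5. Sections 6 and 7 contain the applications.

## 2. Potentials and approximate duality

We equip the set $\mathcal P(K)$ of Borel probability measures with the weak topology. The barycentre of $\eta$ is denoted by $\bar\eta$, the uniform norm by $\|\cdot\|$, and the relative interior by $\operatorname{ri}$.

Let $H_N(\mu,\nu)$ be the infimum in (1.1) for a fixed $N$, equal to $+\infty$ unless $\mu\preceq\nu$. The laws of $N$-step martingales in $K$ form a compact convex set. Hence $H_N$ is convex and lower semi-continuous on $\mathcal P(K)^2$. Concatenation gives
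$$H_{N+N'}(\mu,\nu)\le H_N(\mu,\rho)+H_{N'}(\rho,\nu).$$
As $c$ vanishes on the diagonal, $H_N$ decreases to a convex function $H$, the right-hand side of (1.1). On pairs in convex order we have $H\le H_1=T\le\|c\|$.

A martingale stays in the convex hull of the support of its terminal law. Therefore $H(\mu,\nu)$ is unchanged if $K$ is replaced by a compact convex subset that carries both measures.

**Definition 2.1.** A bounded Borel function $f$ on a compact convex set $Q\subset K$ is a *$c$-potential*, or simply a *potential*, on $Q$ if
$$f(x)\le\sum_i\lambda_i\big(f(x_i)+c(x,x_i)\big)\tag{2.1}$$
for all finite convex combinations $x=\sum_i\lambda_ix_i$ in $Q$.

By Carathéodory's theorem it suffices to consider $n+1$ points, as in [6]. The potentials form a convex set, closed under finite maxima and under addition of continuous convex functions. In this terminology, $D(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over *continuous* potentials on $K$.

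The next lemma is a version of [6, Theorem 4.3] for Borel functions.

**Lemma 2.2.** *Let $f$ be a potential on $Q$.*

*i) For each $x\in\operatorname{ri}Q$ there is a vector $\gamma(x)$ parallel to $Q$ such that*
$$f(y)\ge f(x)+\langle\gamma(x),y-x\rangle-c(x,y)\quad\text{for all }y\in Q.\tag{2.2}$$
*On $\operatorname{ri}Q$ the map $\gamma$ is locally bounded and $f$ is continuous.*

*ii) For all $\mu,\nu\in\mathcal P(Q)$ we have $\int f\,d(\mu-\nu)\le H(\mu,\nu)$.*

*Proof.* The convex envelope of $f+c(x,\cdot)$ is bounded and, by (2.1), equals $f(x)$ at $x$. Let $\gamma(x)$ be its subgradient there. Then (2.2) holds. It gives $|\gamma(x)|\le(2\|f\|+\|c\|)/r$, where $r$ is the distance from $x$ to the relative boundary. Continuity follows from (2.2) applied at both $x$ and $y$.

The mean of a bounded random vector in finite dimension lies in the convex hull of its range. Applying this to the graph of $f+c(x,\cdot)$, we obtain $f(x)\le\int(f+c(x,\cdot))\,d\eta$ whenever $\bar\eta=x$. Use this inequality conditionally at each step of a martingale and sum. ∎

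If $f$ is a smooth potential on $K$ and $c(x,y)=o(|y-x|)$ as $y\to x$, then necessarily $\gamma=\nabla f$. By continuity, (2.2) then holds for all $x,y\in K$.

**Theorem 2.3.** *Let $c$ be any cost, let $\mu\preceq\nu$ and suppose that $\nu(\partial K)=0$. Then*
$$\sup\Big\{\int f\,d(\mu-\nu)\ \Big|\ f\text{ is a potential on }K\Big\}=\liminf_{\rho\to\nu}H(\mu,\rho).$$
*Here $\rho=\nu$ is allowed, and $\sup\emptyset=-\infty$.*

*Proof.* A potential is bounded and continuous $\nu$-almost everywhere. Thus Lemma 2.2 gives the inequality $\le$.

For $v\in\mathcal C(K)$ put
$$J_N(\mu')=\min_\rho\Big(H_N(\mu',\rho)+\int v\,d\rho\Big),\qquad v_N(x)=J_N(\delta_x).$$
The function $J_N$ is convex and lower semi-continuous, so Jensen's inequality gives $J_N(\mu)\le\int v_N\,d\mu$. The functions $v_N$ decrease to a Borel function $Sv\le v$, possibly taking the value $-\infty$. By monotone convergence,
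$$\inf_\rho\Big(H(\mu,\rho)+\int v\,d\rho\Big)\le\int Sv\,d\mu.\tag{2.3}$$
Concatenation shows that $v_{N+1}(x)\le\sum_i\lambda_i(v_N(x_i)+c(x,x_i))$ if $x=\sum_i\lambda_ix_i$. Hence $Sv$ satisfies (2.1).

Suppose that some potential exists. Then $H$ is bounded below, so each $Sv$ is a potential. The Fenchel–Moreau theorem and (2.3) yield
$$\liminf_{\rho\to\nu}H(\mu,\rho)=\sup_v\inf_\rho\Big(H(\mu,\rho)+\int v\,d(\rho-\nu)\Big)\le\sup_v\int Sv\,d(\mu-\nu).$$

Suppose that no potential exists. Then $S0$ is not bounded below. For $x\in\operatorname{int}K$ there is $\lambda\in(0,1)$ such that each $y\in K$ occurs in a combination $x=\lambda y+(1-\lambda)y'$ with $y'\in K$. Thus $S0(x)\le\lambda S0(y)+\|c\|$, and $S0=-\infty$ on $\operatorname{int}K$. A martingale started in $\partial K$ stays there, so $\mu(\partial K)=0$. Now (2.3) gives $\inf_\rho H(\mu,\rho)=-\infty$. Considering $(1-\varepsilon)\nu+\varepsilon\rho$, we see by convexity that the lower limit is $-\infty$. ∎

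## 3. Reduction to Dirac measures

We show that it is enough to prove (1.1) for Dirac initial laws. The passage to measures on $\mathcal P(K)$ used below is familiar from weak optimal transport [1].

**Proposition 3.1.** *Suppose that $H(\delta_{\bar\eta},\eta)\le D(\delta_{\bar\eta},\eta)$ for all $\eta\in\mathcal P(K)$. Then $H(\mu,\nu)=D(\mu,\nu)$ for all $\mu\preceq\nu$.*

*Proof.* The assumption for a Dirac measure $\eta$ shows that a continuous potential exists. By Lemma 2.2, the function
$$C(\eta)=H(\delta_{\bar\eta},\eta)=D(\delta_{\bar\eta},\eta)$$
is bounded. It is lower semi-continuous, being a supremum of continuous functions. We claim that
$$H(\mu,\nu)=\min\Big\{\int C\,d\Gamma\ \Big|\ \Gamma\in\mathcal P(\mathcal P(K)),\ (\mu,\nu)=\int(\delta_{\bar\eta},\eta)\,d\Gamma(\eta)\Big\}.\tag{3.1}$$
Given a martingale from $\mu$ to $\nu$, let $\Gamma$ be the distribution of the conditional law of $X_N$ given $X_0$. Conditioning on $X_0$ shows that the cost of the martingale is at least $\int C\,d\Gamma$. Conversely, for any admissible $\Gamma$, Jensen's inequality gives
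$$H_N(\mu,\nu)\le\int H_N(\delta_{\bar\eta},\eta)\,d\Gamma(\eta),$$
and we let $N\to\infty$. This proves (3.1). By compactness of $\mathcal P(\mathcal P(K))$, the minimum exists and $H$ is lower semi-continuous.

By the Fenchel–Moreau theorem, $H(\mu,\nu)$ is the supremum of $\int u\,d\mu-\int v\,d\nu$ over continuous $u,v$ such that $\int u\,d\mu'-\int v\,d\nu'\le H(\mu',\nu')$ for all $\mu',\nu'$. Fix such a pair, $\varepsilon>0$ and $x\in K$. For every $\eta\in\mathcal P(K)$,
$$\sup_f\Big(f(x)+\int(v-f)\,d\eta\Big)\ge u(x),$$
where $f$ runs over continuous potentials. Indeed, for $\bar\eta=x$ this follows from the assumption. Otherwise the supremum is infinite, as affine functions may be added to $f$.

The expression in brackets is continuous and affine in each of $f$ and $\eta$, and $\mathcal P(K)$ is compact. The minimax theorem [19] therefore gives a continuous potential $f_x$ with
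$$f_x(x)+\min_K(v-f_x)>u(x)-\varepsilon.$$
After adding a constant, we have $f_x\le v$ on $K$ and $f_x>u-\varepsilon$ near $x$. A maximum of finitely many of the $f_x$ is then a continuous potential $f$ with $u-\varepsilon\le f\le v$. Hence $D\ge H$. The reverse inequality is Lemma 2.2. ∎

## 4. Extension of potentials

In this section we define the costs under consideration and show that their potentials extend, with a small error, from convex subsets of any dimension.

**Definition 4.1.** A cost $c$ is *radial* if $c(x,y)=\sigma(|y-x|)$ for a continuous non-decreasing $\sigma\colon[0,\infty)\to[0,\infty)$. It is *of order* $p\in(0,2]$ if
$$c(x,y)=|y-x|^p\,a\Big(x,y,\frac{y-x}{|y-x|}\Big)\quad\text{for }x\ne y,$$
where $a$ is continuous on $K\times K\times S^{n-1}$ and, if $p<2$, $a(x,x,\theta)>0$ for all $x,\theta$. Its *tangent* at $x$ is $h_x(z)=|z|^pa(x,x,z/|z|)$, with $h_x(0)=0$. A cost of order $p$ is *regular* if $p\ne1$, or if $p=1$ and all its tangents are convex.

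For any norm, the $p$-th power of the associated distance is regular for every $p>0$, and its negative is regular for $p\ge2$. Subtracting a term $\langle b(x),y-x\rangle$, with $b$ continuous, changes neither side of (1.1). By Taylor's formula, every $C^2$ cost is of order two after such a subtraction.

We extend a cost of order $p$ to $\mathbb R^n\times\mathbb R^n$ by composing $a$, in its first two variables, with the nearest point projection onto $K$. Potentials are then defined on any compact convex set. Put
$$c_\varepsilon(x,y)=c(x,y)+\varepsilon|y-x|^p.$$
If $c$ is regular, so is $c_\varepsilon$. There are $A,B>0$ such that
$$|y-x|^p\le Ac(x,y)+B|y-x|^2\quad\text{on }K\times K.\tag{4.1}$$
This is clear for $p=2$. For $p<2$, choose $A$ by positivity of $a$ near the diagonal, and then take $B$ large.

For a convex combination $x=\sum_i\lambda_ix_i$ we have $\sum_i\lambda_i|x_i|^2-|x|^2=\sum_i\lambda_i|x_i-x|^2$. Consequently, on $K$,
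$$g\text{ is a }c_\varepsilon\text{-potential}\quad\Longrightarrow\quad\frac{g+B\varepsilon|\cdot|^2}{1+A\varepsilon}\text{ is a }c\text{-potential}.\tag{4.2}$$
Also, a radial or regular cost satisfies $c(x,y)\ge-b|y-x|^2$ for some $b\ge0$, and then $b|\cdot|^2$ is a potential.

**Proposition 4.2.** *Let $c$ be radial or regular.*

*i) Let $P\subset K$ be a compact convex set of positive dimension with $0\in\operatorname{ri}P$, and let $\omega>0$. For all $s<1$ sufficiently close to one, the following holds. For every potential $f$ on $\sqrt sP$ there are a continuous potential $F$ on $K$ and $\lambda\in[1,1+\omega]$ such that*
$$|\lambda F(y)-f(sy)|\le\omega\quad\text{for all }y\in P.$$

*ii) Every continuous potential on $K$ is a uniform limit of potentials that are restrictions of functions in $C^\infty(\mathbb R^n)$.*

We need two lemmas. Write $P_r=\{x\in K\mid\operatorname{dist}(x,P)\le r\}$.

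**Lemma 4.3.** *Let $c$ be a cost with $c(x,y)\ge-b|y-x|^2$, and let $P\subset K$ be compact and convex. Suppose that $G\in\mathcal C(K)$, $r>0$ and a bounded map $\zeta\colon P_r\to\mathbb R^n$ satisfy*
$$G(y)\ge G(x)+\langle\zeta(x),y-x\rangle-c(x,y)\quad\text{for all }x,y\in P_r.\tag{4.3}$$
*Then $G|_P$ extends to a continuous potential on $K$.*

*Proof.* For $L\ge0$, the function $\psi(y)=L\operatorname{dist}(y,P)+b|y|^2-M$ is a potential. Choose $M$ so that $\psi\le G$ on $P$. Then choose $L$ so that
$$\psi>\|G\|+\|\zeta\|\operatorname{diam}K+\|c\|\quad\text{on }K\setminus P_r.$$
Let $F=\max\{G,\psi\}$. If $F(x)=\psi(x)$, then $F$ satisfies (2.1) at $x$ because $\psi$ does. Otherwise $x\in P_r$ and $F(x)=G(x)$. In this case $F(y)$ dominates the right-hand side of (4.3) for all $y\in K$, and averaging gives (2.1). ∎

**Lemma 4.4.** *Let $c$ be regular. Let $P\subset K$ and $P'$ be compact convex sets whose common affine hull is a linear subspace $V$, with $P\subset\operatorname{ri}P'$. Let $g\in C_c^\infty(V)$ be a $c$-potential on $P'$. Then for each $\varepsilon>0$, $g|_P$ extends to a continuous $c_\varepsilon$-potential on $K$.*

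*Proof.* For $x'\in P$ put $\xi(x')=\gamma(x')-\nabla g(x')\in V$, where $\gamma$ comes from Lemma 2.2 on $P'$. The map $\xi$ is bounded. Apply (2.2) at $x'$ with $y=x'+tz$, $z\in V$, and let $t\downarrow0$. We obtain the following.

- If $p>1$, then $\xi(x')=0$.
- If $p=2$, then moreover $\frac12\nabla^2g(x')[z,z]+h_{x'}(z)\ge0$ for $z\in V$.
- If $p=1$, then $\langle\xi(x'),z\rangle\le h_{x'}(z)$ for $z\in V$.

In the last case $h_{x'}$ is sublinear. By the Hahn–Banach theorem we may add to $\xi(x')$ a vector in $V^\perp$ so that the inequality holds for all $z\in\mathbb R^n$. Then $|\xi(x')|\le\|a\|$.

Let $\Pi$ be the orthogonal projection onto $V$ and set
$$G(x)=g(\Pi x)+R|x-\Pi x|^2.$$
For $p<2$ take $R=0$. For $p=2$, the continuous function $\frac12\nabla^2g(x')[\Pi\theta,\Pi\theta]+h_{x'}(\theta)$ on $P\times S^{n-1}$ is non-negative where $\theta\in V$. By compactness we may take $R$ so large that
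$$\tfrac12\nabla^2G(x')[z,z]+h_{x'}(z)\ge-\tfrac\varepsilon2|z|^2\quad\text{for }x'\in P,\ z\in\mathbb R^n.\tag{4.4}$$
In all cases, (2.2) reads
$$G(y')\ge G(x')+\langle\nabla G(x')+\xi(x'),y'-x'\rangle-c(x',y')\quad\text{for }x',y'\in P.\tag{4.5}$$

We first treat short steps. We claim that for some $\tau>0$,
$$G(y)\ge G(x)+\langle\nabla G(x)+\xi(x'),y-x\rangle-c_\varepsilon(x,y)\tag{4.6}$$
whenever $x'\in P$, $|x-x'|\le\tau$ and $|y-x|\le\tau$. Write $z=y-x$. For small $\tau$, uniform continuity of $a$ gives $c(x,y)\ge h_{x'}(z)-\frac\varepsilon3|z|^p$.

If $p=2$, the claim follows from (4.4), Taylor's formula and uniform continuity of $\nabla^2G$. If $p<2$, then for small $\tau$
$$G(y)-G(x)-\langle\nabla G(x),z\rangle\ge-\tfrac\varepsilon3|z|^p,\qquad\langle\xi(x'),z\rangle\le h_{x'}(z)+\tfrac\varepsilon3|z|^p.$$
The first inequality holds because $\nabla^2G$ is bounded. The second holds for $p\ge1$ by the properties of $\xi$ above, and for $p<1$ because $\xi$ is bounded and $h_{x'}\ge0$. This proves the claim.

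Now let $r\le\tau$, let $x,y\in P_r$, and let $x',y'$ be their nearest points in $P$. Replace $x',y'$ by $x,y$ everywhere in (4.5), except in $\xi(x')$. The error tends to zero with $r$, uniformly in $x,y$. For small $r$ it is less than $\varepsilon\tau^p$, so (4.6) holds also when $|y-x|>\tau$. Lemma 4.3, applied to $c_\varepsilon$ and $\zeta(x)=\nabla G(x)+\xi(x')$, completes the proof. ∎

*Proof of Proposition 4.2.* Let $V$ be the span of $P$ and put $P'=s^{-1/4}P$. Then $P\subset\operatorname{ri}P'$ and $sP'\subset\operatorname{ri}(\sqrt sP)$.

Suppose first that $c$ is regular. Choose $\varepsilon>0$ with $2A\varepsilon\le\omega$ and $\varepsilon+2B\varepsilon\max_{y\in K}|y|^2\le\omega$. By uniform continuity of $a$, for $s$ close to one,
$$c(sx+w,sy+w)\le c_\varepsilon(x,y)\quad\text{for }x,y\in P',\ |w|\le1-s.\tag{4.7}$$
This condition on $s$ does not involve $f$.

Extend $f$ by zero to $V$ and put
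$$g(y)=\int_Vf(sy+w)\varphi(w)\,dw,$$
where $\varphi$ is a mollifier on $V$ with sufficiently small support. By (4.7), $g\in C_c^\infty(V)$ is a $c_\varepsilon$-potential on $P'$. By Lemma 2.2 we may arrange that $|g(y)-f(sy)|\le\varepsilon$ on $P$. Lemma 4.4, applied to $c_\varepsilon$, extends $g|_P$ to a continuous $c_{2\varepsilon}$-potential on $K$. Now (4.2) gives i), with $\lambda=1+2A\varepsilon$.

If $c$ is radial, then (4.7) holds with $c$ in place of $c_\varepsilon$, so $g$ is a $c$-potential on $P'$. Since $c(\Pi x,\Pi y)\le c(x,y)$, inequality (4.3) holds for $G=g\circ\Pi$, $\zeta=\gamma\circ\Pi$ and small $r$. Lemma 4.3 gives i), with $\lambda=1$.

For ii), translate so that $0\in\operatorname{int}K$ and construct $g$ as above with $P=K$. In the regular case, correct it by (4.2). The resulting smooth potentials converge uniformly to $f$ as $\varepsilon\to0$ and $s\to1$. ∎

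## 5. Kantorovich–Rubinstein duality

We can now state the main theorem.

**Theorem 5.1.** *Let $K\subset\mathbb R^n$ be a convex body and let $c$ be a cost on $K$.*

*i) Suppose that $c$ is radial, or regular, or satisfies the martingale triangle inequality. Then for all $\mu\preceq\nu$*
$$\sup_f\int_Kf\,d(\mu-\nu)=\inf\ \mathbb E\sum_{k=1}^Nc(X_{k-1},X_k).$$
*The supremum is over continuous potentials. The infimum is over all $N$ and all martingales with $X_0\sim\mu$ and $X_N\sim\nu$. In the first two cases the supremum may be restricted to $C^\infty$ potentials.*

*ii) Suppose that $c$ is of order one and is not regular. Then the formula fails for some Dirac measure $\mu$ and some two-point measure $\nu$, even if all bounded Borel potentials are admitted.*

*In particular, a cost of order $p$ satisfies the formula for all $\mu\preceq\nu$ if and only if it is regular.*

The following lemma, valid for any cost, repairs the terminal law.

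**Lemma 5.2.** *Let $\eta\in\mathcal P(K)$ with $\bar\eta=0$ and $\eta\ne\delta_0$. Let $P$ be the convex hull of its support. For $s\in(0,1)$ put $Q=\sqrt sP$ and let $\eta_s$ be the image of $\eta$ under $y\mapsto sy$. Then*
$$H(\delta_0,\eta)\le e(s)+\liminf_{\rho\to\eta_s,\ \rho\in\mathcal P(Q)}H(\delta_0,\rho),$$
*where $e(s)=\max_{y\in P}|c(sy,y)|+(1-s)\|c\|$.*

*Proof.* We have $0\in\operatorname{ri}P$, so $Q\subset\operatorname{ri}P$. We first construct a Borel family $(k_q)_{q\in Q}$ of probability measures and a constant $L$ such that
$$\bar k_q=q,\qquad k_q\le(1+L|q|)\eta.\tag{5.1}$$
Consider the probability measures with bounded density with respect to $\eta$. Their barycentres form a convex subset of $P$ whose closure contains the support of $\eta$. This set therefore contains $\operatorname{ri}P$. Choose finitely many such measures $\chi_i$ with $Q\subset\operatorname{conv}\{\bar\chi_i\}$.

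Let $m$ be the Minkowski functional of $Q$ in the span of $P$. For $q\in Q$ write $q=m(q)\sum_i\lambda_i(q)\bar\chi_i$, with Borel convex weights $\lambda_i$. Then
$$k_q=(1-m(q))\eta+m(q)\sum_i\lambda_i(q)\chi_i$$
satisfies (5.1).

Let $\rho_j\to\eta_s$ realise the lower limit. We may assume that $\bar\rho_j=0$. Choose $Z_j\sim\rho_j$ and $Y\sim\eta$ with $\mathbb E|Z_j-sY|\to0$, and put
$$W_j=\frac{Z_j-sY}{1-s},\qquad p_j=\mathbb P(W_j\notin Q).$$
Then $p_j\to0$. Given $(Z_j,Y)$, let $Y_j$ have law $s\delta_Y+(1-s)k_{W_j}$ if $W_j\in Q$, and law $k_{Z_j}$ otherwise. In both cases the barycentre is $Z_j$, so $(Z_j,Y_j)$ is a martingale. Its cost satisfies
$$\mathbb Ec(Z_j,Y_j)\le\mathbb E|c(Z_j,Y)|+(1-s+p_j)\|c\|\le e(s)+o(1).$$
By (5.1), the law $\nu_j$ of $Y_j$ satisfies
$$\nu_j\le\Big(s+(1-s)\big(1+L\mathbb E|W_j|\big)+p_j(1+L\operatorname{diam}K)\Big)\eta=(1+o(1))\eta.$$
Hence $\eta=(1-\varepsilon_j)\nu_j+\varepsilon_j\nu_j'$ for some $0<\varepsilon_j\to0$ and probability measures $\nu_j'$. Both $\eta$ and $\nu_j$ are centred, so $\nu_j'$ is centred. Convexity and concatenation give
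$$H(\delta_0,\eta)\le(1-\varepsilon_j)\big(H(\delta_0,\rho_j)+e(s)+o(1)\big)+\varepsilon_j\|c\|.$$
Let $j\to\infty$. ∎

*Proof of Theorem 5.1.* i) By Proposition 3.1 it suffices to show that $H(\delta_x,\eta)\le D(\delta_x,\eta)$ when $\bar\eta=x$. Under the martingale triangle inequality, the potential $-c(x,\cdot)$ gives
$$D(\delta_x,\eta)\ge\int c(x,\cdot)\,d\eta\ge H(\delta_x,\eta).$$

Let $c$ be radial or regular, and translate so that $x=0$. A continuous potential exists, so $d=D(\delta_0,\eta)$ is finite and the case $\eta=\delta_0$ is trivial. Otherwise we use the notation of Lemma 5.2. The measure $\eta_s$ is supported in $\operatorname{ri}Q$. Theorem 2.3, applied to $Q$ as a convex body in its span, and Lemma 5.2 give
$$H(\delta_0,\eta)\le e(s)+\sup\Big\{f(0)-\int f(sy)\,d\eta(y)\ \Big|\ f\text{ is a potential on }Q\Big\}.$$
Fix $\omega>0$. By Proposition 4.2, for $s$ close to one the supremum is at most $d+\omega|d|+2\omega$. Letting $s\to1$ and then $\omega\to0$, we obtain $H(\delta_0,\eta)\le d$. The assertion about smooth potentials follows from part ii) of Proposition 4.2.

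ii) The tangents depend continuously on the base point. Hence $h=h_{x_0}$ is not convex for some $x_0\in\operatorname{int}K$, and we may assume that $x_0=0$. There is a unit vector $\theta=z_1+z_2$ with $h(\theta)>h(z_1)+h(z_2)$. Put
$$\alpha=h(\theta)+h(-\theta),\qquad\beta=h(z_1)+h(z_2)+h(-\theta)<\alpha.$$
Choose $t\in(0,1)$ close to one and $\varepsilon>0$ so small that
$$(1+\varepsilon)\beta\log(1/t)<(1-\varepsilon)\alpha(1-t).\tag{5.2}$$
Let $U\subset\operatorname{int}K$ be a closed ball about the origin such that
$$(1-\varepsilon)h(y-x)\le c(x,y)\le(1+\varepsilon)h(y-x)\quad\text{for }x,y\in U.$$
Take $l>0$ with $l\theta\in\operatorname{int}U$, and set $\mu=\delta_{tl\theta}$ and $\nu=(1-t)\delta_0+t\delta_{l\theta}$.

A martingale from $\mu$ to $\nu$ stays in the segment $[0,l\theta]$. The restriction of $h$ to the line $\mathbb R\theta$ is subadditive. So the cost of the martingale is at least $(1-\varepsilon)\mathbb Eh(X_N-X_0)$, whence
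$$H(\mu,\nu)\ge(1-\varepsilon)\alpha\,lt(1-t).\tag{5.3}$$

Let $f$ be any potential on $K$ and let $g$ be a mollification of $f$ at a small scale. Then $g$ is a potential for the cost $(1+\varepsilon)h(y-x)$ on a ball whose interior contains the segment. Let $\gamma$ be given by (2.2) for $g$ at $r\theta$, where $0<r\le l$. Letting $y\to r\theta$ in the direction $z_i$, we find
$$\langle\gamma-\nabla g(r\theta),z_i\rangle\le(1+\varepsilon)h(z_i),\qquad i=1,2.$$
Combine these two inequalities with (2.2) for $y=0$. With $\phi(r)=g(r\theta)$, the result is
$$\phi(r)-\phi(0)-r\phi'(r)\le(1+\varepsilon)\beta r.$$
Thus $q(r)=(\phi(r)-\phi(0))/r$ satisfies $q'(r)\ge-(1+\varepsilon)\beta/r$, and
$$\int g\,d(\mu-\nu)=lt\big(q(tl)-q(l)\big)\le(1+\varepsilon)\beta\,lt\log(1/t).$$
Since $f$ is continuous on $U$, the same bound holds for $f$. By (5.2) and (5.3), this bound is strictly smaller than $H(\mu,\nu)$. ∎

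For costs of order between one and two, an optimal martingale exists in continuous time.

**Theorem 5.3.** *Let $c$ be of order $p\in(1,2)$ and let $\mu\preceq\nu$. Then*
$$D(\mu,\nu)=\min\ \mathbb E\sum_{t>0}c(M_{t-},M_t).$$
*The minimum is over càdlàg martingales $(M_t)_{t\ge0}$ in $K$ without continuous martingale part, such that $M_0\sim\mu$ and $M_\infty\sim\nu$.*

*Proof.* The expectation is well defined by (4.1). For a smooth potential $f$, Itô's formula and (2.2) give
$$\int f\,d(\nu-\mu)=\mathbb E\sum_{t>0}\big(f(M_t)-f(M_{t-})-\langle\nabla f(M_{t-}),\Delta M_t\rangle\big)\ge-\mathbb E\sum_{t>0}c(M_{t-},M_t).$$
By Theorem 5.1, it remains to find $M$ of cost at most $H(\mu,\nu)$. We use standard facts on the Skorokhod topology from [11, Chapters VI and IX]. Below, $C$ denotes constants independent of $j$.

Let $X^j$ be a minimising sequence in (1.1), with $N_j$ steps. By (4.1), $\mathbb E\sum_k|X^j_k-X^j_{k-1}|^p\le C$. Let $M^j$ perform the steps of $X^j$ in continuous time, waiting before the $k$-th step for the time
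$$\Big(\mathbb E\big(|X^j_k-X^j_{k-1}|^2\mid X^j_0,\dots,X^j_{k-1}\big)+\frac1{N_j}\Big)E_k.$$
Here the $E_k$ are standard exponential variables, independent of each other and of $X^j$.

Then $M^j$ is a martingale whose predictable quadratic variation grows at rate at most one. Its total waiting time has mean at most $C$, so
$$\mathbb E\sum_{t>R}|\Delta M^j_t|^2=\mathbb E|M^j_\infty-M^j_R|^2\le C/R\quad\text{for }R>0.\tag{5.4}$$
By Aldous's criterion, a subsequence converges in law in the Skorokhod space to a process $M$. As a limit of uniformly bounded martingales, $M$ is a martingale. We have $M_0\sim\mu$, and (5.4) gives $M_\infty\sim\nu$.

Let $\varphi\in\mathcal C(K\times K)$ vanish near the diagonal. If $R$ is not a fixed time of discontinuity of $M$, the sums $\sum_{0<t\le R}\varphi(M^j_{t-},M^j_t)$ converge in law to the corresponding sum for $M$. They are dominated by a multiple of $\sum_t|\Delta M_t^j|^2$, which is bounded in $L^2$ by Burkholder's inequality. Together with (5.4), this gives
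$$\mathbb E\sum_{t>0}\varphi(M^j_{t-},M^j_t)\longrightarrow\mathbb E\sum_{t>0}\varphi(M_{t-},M_t).$$
Let $\chi_r(x,y)=\min\{1,(2|y-x|/r-1)_+\}$. The choice $\varphi=\chi_r|y-x|^2$ yields
$$\mathbb E\sum_{t>0}|\Delta M_t|^2\ge\int|x|^2\,d(\nu-\mu)-Cr^{2-p}.$$
Letting $r\to0$, we see that the jumps account for all of $\mathbb E|M_\infty-M_0|^2$. So $M$ has no continuous martingale part.

Finally, $c\ge0$ near the diagonal, so $\chi_rc\le c$ for small $r$. The choice $\varphi=\chi_rc$ and monotone convergence as $r\to0$ show that the cost of $M$ is at most $H(\mu,\nu)$. ∎

## 6. Martingale triangle inequality

We determine when one step suffices. The implication from i) to ii) below is [6, Theorem 5.3].

**Theorem 6.1.** *For any cost $c$ the following are equivalent:*

*i) $c$ satisfies the martingale triangle inequality;*

*ii) $D(\mu,\nu)=T(\mu,\nu)$ for all $\mu\preceq\nu$;*

*iii) $H(\mu,\nu)=T(\mu,\nu)$ for all $\mu\preceq\nu$.*

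*Proof.* Assume i). Conditionally on $X_0=x$, apply Lemma 2.2 to the potential $-c(x,\cdot)$. This gives $\mathbb Ec(X_0,X_N)\le\mathbb E\sum_kc(X_{k-1},X_k)$. Thus $T=H$, and Theorem 5.1 gives ii). Since $D\le H\le T$, ii) implies iii).

Assume iii). Let $x\in\operatorname{int}K$, $\eta\in\mathcal P(K)$ and $z=\bar\eta$. Write $x=(1-\varepsilon)x'+\varepsilon z$ with $x'\in K$ and $\varepsilon\in(0,1)$. The law $(1-\varepsilon)\delta_{x'}+\varepsilon\eta$ can be reached from $x$ in one step, or in two steps through $(1-\varepsilon)\delta_{x'}+\varepsilon\delta_z$. Comparing the costs and dividing by $\varepsilon$, we get
$$\int c(x,\cdot)\,d\eta\le c(x,z)+\int c(z,\cdot)\,d\eta.$$
By continuity this holds for all $x\in K$, which is i). ∎

**Theorem 6.2.** *Let $c$ satisfy the martingale triangle inequality. Suppose that for each $x\in\operatorname{int}K$*
$$c(x,x')+c(x',x)=o(|x'-x|)\quad\text{as }x'\to x.$$
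*This holds, in particular, if $c$ is differentiable at the interior points of the diagonal or is of order $p>1$. Then*
$$c(x,y)=\phi(y)-\phi(x)+\langle b(x),y-x\rangle$$
*for some continuous $\phi$ and $b$. Consequently, every martingale from $\mu$ to $\nu$ has cost $\int\phi\,d(\nu-\mu)$.*

*Proof.* Fix $x\in\operatorname{int}K$, let $x'$ be close to $x$, and put $\Delta=c(x',\cdot)-c(x,\cdot)$. Apply (2.2) to $-c(x',\cdot)$ at $x$ and to $-c(x,\cdot)$ at $x'$. We obtain affine functions $\ell'\le\Delta\le\ell$ on $K$ with
$$\ell(x)=c(x',x),\qquad\ell'(x')=\Delta(x')=-c(x,x').$$
Since $\ell'$ touches $\Delta$ from below at $x'$, we have $|\nabla\ell'|\le2\|\Delta\|/\operatorname{dist}(x',\partial K)$. This tends to zero as $x'\to x$. Hence
$$(\ell-\ell')(x)=c(x',x)+c(x,x')+\langle\nabla\ell',x'-x\rangle=o(|x'-x|).$$
A non-negative affine function on $K$ is bounded by a fixed multiple of its value at the interior point $x$. Therefore $\|\Delta-\ell'\|=o(|x'-x|)$.

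It follows that the map $x\mapsto c(x,\cdot)$, with values in the quotient of $\mathcal C(K)$ by the affine functions, has zero derivative in $\operatorname{int}K$. So it is constant on $K$. As $c(x,x)=0$, the formula follows. ∎

## 7. Uniform convexity and uniform smoothness

Let $p>1$. Denote by $\mathcal S_p$ the set of smooth functions $g$ on $K$ such that
$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+|y-x|^p\quad\text{for all }x,y\in K,$$
and by $\mathcal U_p$ the set of those satisfying the reverse inequality. These are the smooth members of the classes of $\sigma$-uniformly smooth and $\sigma$-uniformly convex functions considered in [6], for $\sigma(t)=t^p$.

Put $k(t)=(1-t)^p-t^p+pt^{p-1}$ and
$$\kappa_p=\max_{[0,1/2]}k\quad\text{if }p\le2,\qquad\kappa_p=\min_{[0,1/2]}k\quad\text{if }p\ge2.$$
For $p\le2$ we have $\kappa_p\le2$; see [15, Proposition 1.8].

**Theorem 7.1.** *Let $\mu\preceq\nu$. All martingales below have initial law $\mu$ and terminal law $\nu$.*

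*i) For $1<p\le2$,*
$$S:=\sup_{g\in\mathcal S_p}\int g\,d(\nu-\mu)=\inf\mathbb E\sum_k|X_k-X_{k-1}|^p,\qquad S\le\min\mathbb E|Y-X|^p\le\kappa_pS.$$

*ii) For $p\ge2$,*
$$U:=\inf_{g\in\mathcal U_p}\int g\,d(\nu-\mu)=\sup\mathbb E\sum_k|X_k-X_{k-1}|^p,\qquad\kappa_pU\le\max\mathbb E|Y-X|^p\le U.$$

*Here $(X,Y)$ runs over one-step martingales. In both cases $\kappa_p$ is the best constant, for every convex body $K$ in every dimension.*

*Proof.* The equalities are Theorem 5.1 for the costs $|y-x|^p$ and $-|y-x|^p$ respectively. The inequalities with constant one follow by taking $N=1$.

Let
$$\Phi(w,z)=|w+z|^p-|w|^p-p|w|^{p-2}\langle w,z\rangle,\qquad\Phi(0,z)=|z|^p.$$
We recall why $\Phi(w,z)\le\kappa_p|z|^p$ for $p\le2$, with the reverse inequality for $p\ge2$; cf. [8], [15], [16]. Assume that $|z|=1$ and $|w|=t>0$. As a function of $u=\langle w,z\rangle\in[-t,t]$, the quantity $\Phi$ is concave for $p\le2$ and convex for $p\ge2$, with critical point $u=-1/2$. If $t\le1/2$, the relevant extremum is at $u=-t$ and equals $k(t)$. If $t\ge1/2$, it equals $\frac p2t^{p-2}$. This is at most $k(1/2)$ for $p\le2$ and at least $k(1/2)$ for $p\ge2$.

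The inequalities with $\kappa_p$ now follow from the identity
$$\mathbb E|X_N-X_0|^p=\sum_{j=1}^N\mathbb E\,\Phi(X_{j-1}-X_0,X_j-X_{j-1}).$$

For optimality, fix $t\in(0,1/2]$. Let $\xi$ equal $-1/t$ with probability $q$, and $q/(t(1-q))$ otherwise. Then $\mathbb E\xi=0$ and $m=\mathbb E|1+\xi|^p>1$. As $q\to0$,
$$m-1=\mathbb E\Phi(1,\xi)=qt^{-p}k(t)+O(q^2),\qquad\mathbb E|\xi|^p=qt^{-p}+O(q^p).$$
Let $X_0=0$, let $X_1$ be a symmetric random sign, and let $X_{j+1}=X_j(1+\xi_j)$, where the $\xi_j$ are independent copies of $\xi$, independent of $X_1$. As $N\to\infty$,
$$\frac{\mathbb E|X_{N+1}|^p}{\mathbb E\sum_{j=1}^{N+1}|X_j-X_{j-1}|^p}=\frac{m^N}{1+\frac{m^N-1}{m-1}\mathbb E|\xi|^p}\longrightarrow\frac{m-1}{\mathbb E|\xi|^p}.$$
The limit tends to $k(t)$ as $q\to0$. A similarity places this martingale on a segment in $K$ without changing the ratio. Its initial law is a Dirac measure, so the numerator is the cost of the only one-step martingale with the same marginals. Hence $\kappa_p$ cannot be improved. ∎

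**Corollary 7.2.** *Let $n=1$, $1<p<2$ and $\mu\preceq\nu$. Put*
$$w(x)=\int(y-x)_+\,d(\nu-\mu)(y),\qquad\Lambda(w)=\int_0^\infty\sum_{I\in\mathcal I_t}|I|^{p-1}\,dt,$$
*where $\mathcal I_t$ is the family of connected components of $\{w>t\}$. Then*
$$p\,\Lambda(w)\le\min\mathbb E|Y-X|^p\le2\kappa_p\,\Lambda(w),$$
*where the minimum is over martingale couplings of $\mu$ and $\nu$.*

*Proof.* Let $g\in\mathcal S_p$ and $x<y$. Adding the defining inequalities for $(x,y)$ and $(y,x)$ gives $g'(y)-g'(x)\le2(y-x)^{p-1}$. Therefore
$$\int g\,d(\nu-\mu)=\int g''w\,dx=\int_0^\infty\sum_{I\in\mathcal I_t}\int_Ig''\,dx\,dt\le2\Lambda(w).$$
The upper bound follows from Theorem 7.1.

For the lower bound we use the identities
$$l^{p-1}=(p-1)(2-p)\int_0^\infty\min\{l,r\}\,r^{p-3}\,dr,$$
$$\sum_{I\in\mathcal I_t}\min\{|I|,r\}=|\{w>t\}|-\Big|\Big\{x\ \Big|\ \min_{[x,x+r]}w>t\Big\}\Big|.$$
They give
$$\Lambda(w)=(p-1)(2-p)\int_0^\infty\!\!\int_{\mathbb R}\max_{0\le u\le r}\big(w(x)-w(x+u)\big)\,dx\,r^{p-3}\,dr.$$
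Thus $\Lambda$ satisfies Jensen's inequality for mixtures of pairs $(\mu,\nu)$.

Every martingale coupling on the line is a mixture of constant ones and of splittings of a point $x$ into two points $x-l$ and $x+r$; cf. [6, Theorem 3.1]. It therefore suffices to consider one splitting. Then $w$ is a tent function with base $l+r$ and height $b=lr/(l+r)$, and
$$p\,\Lambda(w)=b(l+r)^{p-1}\le b\big(l^{p-1}+r^{p-1}\big)=\mathbb E|Y-X|^p.\qquad∎$$

## References

1. J. Backhoff-Veraguas, M. Beiglböck and G. Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. *Calc. Var. Partial Differential Equations* 58, 2019.
2. M. Beiglböck, P. Henry-Labordère and F. Penkner. Model-independent bounds for option prices: a mass transport approach. *Finance Stoch.* 17, 2013.
3. M. Bowles and N. Ghoussoub. Mather measures and ergodic properties of Kantorovich operators associated to general mass transfers. arXiv:1905.05793.
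4. M. Brückerhoff and N. Juillet. Instability of martingale optimal transport in dimension $d\ge2$. *Electron. Commun. Probab.* 27, 2022.
5. D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12, 1984.
6. K. J. Ciosmak. Applications of Strassen's theorem and Choquet theory to optimal transport problems, to uniformly convex functions and to uniformly smooth functions. *Nonlinear Anal.* 232, 2023. First version on arXiv, January 2020.
7. L. E. Dubins and L. J. Savage. *How to Gamble If You Must.* McGraw-Hill, 1965.
8. R. L. Frank and R. Seiringer. Non-linear ground state representations and sharp Hardy inequalities. *J. Funct. Anal.* 255, 2008.
9. N. Ghoussoub, Y.-H. Kim and T. Lim. Structure of optimal martingale transport plans in general dimensions. *Ann. Probab.* 47, 2019.
10. M. Huesmann and D. Trevisan. A Benamou–Brenier formulation of martingale optimal transport. *Bernoulli* 25, 2019.
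11. J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* Second edition, Springer, 2003.
12. B. Jourdain and W. Margheriti. A new family of one dimensional martingale couplings. *Electron. J. Probab.* 25, 2020.
13. B. Jourdain and W. Margheriti. Martingale Wasserstein inequality for probability measures in the convex order. *Bernoulli* 28, 2022.
14. M. Nutz, F. Stebegg and X. Tan. Multiperiod martingale transport. *Stochastic Process. Appl.* 130, 2020.
15. I. Pinelis. Best possible bounds of the von Bahr–Esseen type. arXiv:1008.5350.
16. I. Pinelis. Multidimensional probability inequalities via spherical symmetry. arXiv:2210.04391.
17. F. Pramenković. Weak optimal transport: when is the dual potential convex? arXiv:2507.07200.
18. S. T. Rachev and L. Rüschendorf. *Mass Transportation Problems, Volume I.* Springer, 1998.
19. M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
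20. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
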